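\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vpsi}{\boldsymbol{\psi}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\gmax}{\gamma_{\max}}
\allowdisplaybreaks

\title{An Energy Identity Simplifies the Convergence Analysis of D$^2$/Exact-Diffusion}
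\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study D$^2$/Exact-Diffusion, a decentralized stochastic gradient method for minimizing an average of $n$ smooth convex costs over a network with spectral gap $1-\beta$. Yuan, Alghunaim and Huang proved convergence rates for it whose transient stage is $O(n^3/(1-\beta)^2)$ for generally convex costs and $\tilde O(n/(1-\beta))$ for strongly convex costs. Their proof diagonalizes a non-symmetric iteration matrix and then solves two coupled recursions, one for the average error and one for the consensus error.

We give a short proof of both rates that needs neither the diagonalization nor a consensus recursion. An exact identity, obtained by adding two expanded squares, describes the communication step. What remains is one step of SGD in a weighted norm and a telescoping sum. The proof covers the original learning rates and removes the hypothesis on the smallest eigenvalue of the weight matrix. It also replaces the inverse spectral gap in the noise term by an average over the spectrum. On a cycle, this lowers the two transient bounds from $O(n^7)$ and $\tilde O(n^3)$ to $O(n^5)$ and $\tilde O(n^2)$.
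\end{abstract}

\section{Introduction}

Suppose that $n\ge2$ nodes, each able to talk only to its neighbors in a graph, seek a solution $x^\star$ of
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\EE_{\xi_i}F(x;\xi_i).
\end{equation}
Node $i$ can sample stochastic gradients of $f_i$ alone. The local costs may differ, and $b^2=\frac1n\sum_i|\nabla f_i(x^\star)|^2$ measures this data heterogeneity.

Decentralized SGD (D-SGD) eventually converges as fast as SGD with a mini-batch of size $n$. This is called \emph{linear speedup}, and the iterations that precede it form the \emph{transient stage}. On a poorly connected graph, heterogeneity makes that stage long \cite{koloskova,pu}. D$^2$/Exact-Diffusion \cite{tang,ed,nids} adds a correction term that cancels the bias due to heterogeneity. Yuan, Alghunaim and Huang \cite{yah} showed that the correction also shortens the transient stage. The purpose of this paper is to prove their result more simply.

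\subsection{Main Results}

Let $\bar x^{(k)}$ be the network average at iteration $k$, let $\Delta_k=f(\bar x^{(k)})-f(x^\star)$, and let $\sigma^2$ bound the gradient noise. The main result of \cite[Secs.~4 and 5.1]{yah} consists of the following rates for generally convex (G-C) and $\mu$-strongly convex (S-C) costs that are $L$-smooth:
\begin{align}
\frac1{T+1}\sum_{k=0}^T\EE\Delta_k&=O\left(\frac{\sigma}{\sqrt{nT}}+\frac{\sigma^{2/3}}{(1-\beta)^{1/3}T^{2/3}}+\frac1{(1-\beta)T}\right)&&\text{(G-C)}\label{eq:GC}\\
\frac1{H_T}\sum_{k=0}^Th_k\,\EE\Delta_k&=\tilde O\left(\frac{\sigma^2}{nT}+\frac{\sigma^2}{(1-\beta)T^2}+\frac{\exp\{-c(1-\beta)T\}}{1-\beta}\right)&&\text{(S-C)}\label{eq:SC}
\end{align}
Here $\gamma$ is the learning rate, $h_k=(1-\gamma\mu/2)^{-k}$ and $H_T=\sum_{k=0}^Th_k$. The constant $c>0$ is of order $\mu/L$ and is left implicit in \cite{yah}.

Theorems \ref{thm:gc} and \ref{thm:sc} below give \eqref{eq:GC} and \eqref{eq:SC} with explicit constants. The idea is as follows. A gradient step taken at disagreeing iterates costs a multiple of the consensus error. We exhibit an energy from which the communication step releases exactly the consensus error, plus a nonnegative term. The cost is thus paid at each iteration, and the consensus error never has to be estimated.

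\subsection{Contributions}
\begin{itemize}
\item We derive \eqref{eq:GC} and \eqref{eq:SC} together from one identity (Lemma \ref{lem:id}), one SGD estimate (Lemma \ref{lem:descent}) and a telescoping sum (Lemma \ref{lem:erg}). The only outside fact used is a textbook inequality for smooth convex functions. Table \ref{tab:compare} shows which steps of the original proof disappear.
\item The same argument proves more. It does not require the smallest eigenvalue $\bl_n$ of the mixing matrix to stay away from zero, and its noise term depends on a trace rather than on the worst eigenvalue.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Task}&\textbf{In \cite{yah}}&\textbf{In this paper}\\
\midrule
Dual solution&existence and size (Lemma 1, Proposition 1)&explicit shift by $\gamma\nabla f(\vx^\star)$\\
Communication step&complex eigenbasis and its conditioning (Lemmas 2, 3)&Lemma \ref{lem:id}\\
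Gradient step&two descent lemmas (Lemmas 4, 7)&Lemma \ref{lem:descent}\\
Consensus error&recursion and two ergodic bounds (Lemmas 5, 6, 8)&not needed\\
Final step&telescope, then absorb the objective gap&telescope (Lemma \ref{lem:erg})\\
\bottomrule
\end{tabular}
\caption{\small The steps of the two proofs of \eqref{eq:GC} and \eqref{eq:SC}.}
\label{tab:compare}
\end{table}

\subsection{Related Works}

\noindent\textbf{Linear speedup of D$^2$/Exact-Diffusion.} The decomposition used in \cite{yah} goes back to \cite{ed}. Huang and Pu \cite{huangpu} obtained the strongly convex transient stage independently, also by a complex diagonalization. Alghunaim and Yuan \cite{suda} developed the change of basis for a family of methods and for non-convex costs. Rates of the form \eqref{eq:GC}--\eqref{eq:SC} are also known with local updates \cite{led,guo}. The theorem of Guo et al.\ \cite{guo} is stated for mixing matrices whose eigenvalues are at least $3/4$. These works treat settings that we do not.

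\smallskip
\noindent\textbf{Primal-dual energies.} NIDS \cite{nids} and ProxSkip \cite{proxskip} have direct energy proofs, in which the primal error is measured in the Euclidean norm and the correction term in a norm that depends on the network. From them we take the centering of the correction term and the separate treatment of the gradient and communication steps. With noisy gradients, the Euclidean norm yields an error of order $\gamma\sigma^2$ rather than $\gamma\sigma^2/n$, and hence no linear speedup; see \cite{guo}. Lemma \ref{lem:id} allows the primal error to be weighted as well.

\smallskip
\noindent\textbf{Weighted norms and one-step analyses.} Vogels, Hendrikx and Jaggi \cite{vogels} analyze D-SGD in a norm defined by a neighborhood averaging matrix, and Lemma \ref{lem:descent} is in that spirit. For gradient tracking, Alghunaim \cite{onestep} sums products of mixing matrices to build a norm in which plain gossip satisfies an exact identity. That paper and the baseline analysis in \cite{acs} reach a one-step Lyapunov inequality by combining an average-error recursion with a disagreement recursion. These are the closest arguments in form to ours. Our identity includes the correction variable, which is why no second recursion appears. The three-point estimate inside Lemma \ref{lem:descent} is standard \cite{koloskova,yah}, as are the weights $h_k$ and the tuning of $\gamma$ \cite{stich,koloskova}.

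\smallskip
\noindent\textbf{Dependence on the whole spectrum.} Takezawa, Koloskova and Stich \cite{tks} showed for D-SGD that independence of the noise across nodes lets an average over the eigenvalues replace the worst one. Alghunaim, Cai and Sayed \cite{acs} did so for gradient tracking, by unrolling the disagreement recursion. Our trace term is the analogue for D$^2$/Exact-Diffusion.

\subsection{Notations}

The Euclidean norm on $\RR^d$ is $|\cdot|$. A bold letter $\va\in\RR^{n\times d}$ has one row $a_i$ per node. Every row of $\vx^\star$ is $x^\star$, and $\nabla f(\vx)$ has rows $\nabla f_i(x_i)$. We use the \emph{normalized} inner product and seminorms
\[
\langle\va,\vc\rangle=\frac1n\sum_{i=1}^na_i^Tc_i,\qquad\|\va\|^2=\langle\va,\va\rangle,\qquad\|\va\|_S^2=\langle\va,S\va\rangle\quad(S\succeq0).
\]
Let $J=\frac1n\one\one^T$ and $\hat\va=(I-J)\va$. We fix $R>0$ with $|x^{(0)}-x^\star|\le R$, where $x^{(0)}$ is the starting point. As in \cite{yah}, the quantities $L,\mu,R,b$ are treated as constants in $O(\cdot)$ and $\gtrsim$, and $\tilde O(\cdot)$ also hides logarithmic factors. In statements about the transient stage, $\sigma>0$ is a constant too.

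\section{Preliminaries and Assumptions}

\subsection{Weight Matrix}

\begin{assumption}[\textsc{Weight matrix}]\label{ass:W}
$W$ is symmetric and doubly stochastic, and the spectral radius $\beta$ of $W-J$ is less than $1$.
\end{assumption}

The algorithm mixes with $\bar W=(I+W)/2$, whose eigenvalues are $1=\bl_1>\bl_2\ge\dots\ge\bl_n>0$. The network enters our analysis through the matrix
\begin{equation}\label{eq:M}
M=\sum_{t\ge1}(\bar W^t-J),\qquad\text{which satisfies}\qquad MJ=JM=0,\quad M(I-\bar W)=\bar W-J.
\end{equation}
It is symmetric, with eigenvalues $0$ and $\bl_j/(1-\bl_j)$ for $j\ge2$. In particular $M\succeq0$. Its largest eigenvalue and its trace are
\[
m=\frac{\bl_2}{1-\bl_2},\qquad K=\sum_{j=2}^n\frac{\bl_j}{1-\bl_j}.
\]
Since $\bl_2\le(1+\beta)/2$, we have
\begin{equation}\label{eq:mK}
K/n\le m\le K,\qquad 1+m\le\frac2{1-\beta}.
\end{equation}

\subsection{D$^2$/Exact-Diffusion Algorithm}

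All nodes start from a common point $x^{(0)}$, which is $0$ in \cite{yah}. With $\vpsi^{(0)}=\vx^{(0)}$ and $g_i^{(k)}=\nabla F(x_i^{(k)};\xi_i^{(k)})$, the method \cite[Algorithm 1]{yah} is
\begin{equation}\label{eq:alg}
\vpsi^{(k+1)}=\vx^{(k)}-\gamma\vg^{(k)},\qquad
\vx^{(k+1)}=\bar W\big(\vpsi^{(k+1)}+\vx^{(k)}-\vpsi^{(k)}\big),\qquad k\ge0.
\end{equation}

\subsection{Assumptions}

The remaining hypotheses are also those of \cite{yah}. We write $\EE_k$ for expectation given all samples drawn before iteration $k$.

\begin{assumption}[\textsc{Convexity and smoothness}]\label{ass:f}
Problem \eqref{eq:prob} has a solution $x^\star$. Every $f_i$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex, where $0\le\mu\le L$. The case $\mu=0$ is the generally convex scenario.
\end{assumption}

\begin{assumption}[\textsc{Gradient noise}]\label{ass:noise}
Given the samples drawn before iteration $k$, the vectors $s_i^{(k)}=g_i^{(k)}-\nabla f_i(x_i^{(k)})$, $1\le i\le n$, are independent, with $\EE_ks_i^{(k)}=0$ and $\EE_k|s_i^{(k)}|^2\le\sigma^2$.
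\end{assumption}

\section{Fundamental Identity}

Define the error, the centered correction term, and the error after the gradient step by
\begin{equation}\label{eq:vars}
\ve^{(k)}=\vx^{(k)}-\vx^\star,\qquad
\vv^{(k)}=\vpsi^{(k)}-\vx^{(k)}+\gamma\nabla f(\vx^\star),\qquad
\vz^{(k)}=\ve^{(k)}-\gamma\big(\vg^{(k)}-\nabla f(\vx^\star)\big).
\end{equation}
When $k$ is fixed, we drop the superscript $(k)$ and write $+$ for $(k+1)$. Since $\bar W\vx^\star=\vx^\star$, recursion \eqref{eq:alg} reads
\begin{equation}\label{eq:rec}
\ve^++\vv^+=\vz,\qquad\ve^+=\bar W(\vz-\vv).
\end{equation}
The rows of $\hat\ve$ are $x_i-\bar x$, so $\|\hat\ve\|^2$ is the consensus error.

\begin{lemma}[\textsc{Energy identity}]\label{lem:id}
Under Assumptions \ref{ass:W} and \ref{ass:f}, at every iteration $J\vz=J\ve^+$ and
\begin{equation}\label{eq:id}
\|\vz\|_M^2+\|M\vv\|^2=\|\ve^+\|_M^2+\|M\vv^+\|^2+\|\hat\ve^+\|^2+\|\vv^+\|_M^2.
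\end{equation}
(See Appendix \ref{app:id} for the proof.)
\end{lemma}

The first two terms on the right have the same form as the left side. The last two are what the communication step releases. A gradient step will cost $2\gamma L\|\hat\ve\|^2$, so we give \eqref{eq:id} the slightly larger weight $3\gamma L$ and set
\begin{equation}\label{eq:Phi}
P=J+3\gamma LM,\qquad
\Phi_k=\|\ve^{(k)}\|_P^2+3\gamma L\Big(\|M\vv^{(k)}\|^2+\|\hat\ve^{(k)}\|^2+\|\vv^{(k)}\|_M^2\Big).
\end{equation}
Adding $\|J\vz\|^2=\|J\ve^+\|^2$ to $3\gamma L$ times \eqref{eq:id} gives
\begin{equation}\label{eq:Phiplus}
\Phi_{k+1}=\|\vz^{(k)}\|_P^2+3\gamma L\|M\vv^{(k)}\|^2.
\end{equation}
The right side involves only the gradient step.

\section{Convergence Results: Generally-Convex Scenario}

The two lemmas of this section hold for every $\mu\ge0$ and will serve in Section \ref{sec:sc} as well. Put
\[
\gmax=\frac1{L\max\{4,6m\}},\qquad\rho=1-\frac{\gamma\mu}2,\qquad N=\frac{\gamma^2\sigma^2}n\,(1+3\gamma LK).
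\]

\begin{lemma}[\textsc{Weighted descent}]\label{lem:descent}
Under Assumptions \ref{ass:W}--\ref{ass:noise}, if $0<\gamma\le\gmax$, then
\begin{equation}\label{eq:descent}
\EE_k\|\vz^{(k)}\|_P^2\le\rho\|\ve^{(k)}\|_P^2+2\gamma L\|\hat\ve^{(k)}\|^2-2\gamma\Delta_k+N.
\end{equation}
(See Appendix \ref{app:descent} for the proof.)
\end{lemma}

Inserting \eqref{eq:descent} in \eqref{eq:Phiplus} leads to the familiar recursion of centralized SGD.

\begin{lemma}[\textsc{Ergodic bound}]\label{lem:erg}
Under the hypotheses of Lemma \ref{lem:descent},
\begin{equation}\label{eq:onestep}
\EE_k\Phi_{k+1}\le\rho\,\Phi_k-2\gamma\Delta_k+N.
\end{equation}
Consequently, with $h_k=\rho^{-k}$ and $H_T=\sum_{k=0}^Th_k$, for every $T\ge0$,
\begin{equation}\label{eq:erg}
\frac1{H_T}\sum_{k=0}^Th_k\,\EE\Delta_k\le\frac1{H_T}\left(\frac{R^2}{2\gamma}+\frac{b^2}{8L}\right)+\frac{\gamma\sigma^2}{2n}+\frac{3\gamma^2LK\sigma^2}{2n}.
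\end{equation}
(See Appendix \ref{app:erg} for the proof.)
\end{lemma}

It remains to choose $\gamma$. We leave two parameters free so that the learning rate of \cite{yah} is a special case. An entry of a minimum that has a zero denominator is read as $+\infty$.

\begin{theorem}[\textsc{Generally convex rate}]\label{thm:gc}
Let Assumptions \ref{ass:W}--\ref{ass:noise} hold, let $0<\eta\le\gmax$ and $\nu\ge K/n$, and take
\begin{equation}\label{eq:gamma-gc}
\gamma=\min\left\{\eta,\ \Big(\frac{nR^2}{\sigma^2(T+1)}\Big)^{1/2},\ \Big(\frac{R^2}{\nu L\sigma^2(T+1)}\Big)^{1/3}\right\}.
\end{equation}
Then
\begin{equation}\label{eq:thm-gc}
\frac1{T+1}\sum_{k=0}^T\EE\Delta_k\le\frac{\sigma R}{\sqrt{n(T+1)}}+\frac{2(\nu L\sigma^2R^4)^{1/3}}{(T+1)^{2/3}}+\frac1{T+1}\left(\frac{R^2}{2\eta}+\frac{b^2}{8L}\right).
\end{equation}
In particular, \eqref{eq:GC} holds
\begin{itemize}
\item[(a)] for $\eta=\gmax$ and $\nu=K/n$, with no condition on $\bl_n$;
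\item[(b)] for the learning rate of \cite{yah}, under the hypothesis made there that $\bl_n$ is bounded away from zero.
\end{itemize}
(See Appendix \ref{app:gc} for the proof.)
\end{theorem}

\begin{corollary}[\textsc{Transient stage}]\label{cor:gc}
In case (a) of Theorem \ref{thm:gc}, the transient stage is $O(n(1+K)^2)$, and hence $O(n^3/(1-\beta)^2)$.
\end{corollary}

\begin{proof}
The last two terms of \eqref{eq:thm-gc} are $O((K/n)^{1/3}T^{-2/3})$ and $O((1+m)/T)$. They are $O(1/\sqrt{nT})$ once $T\ge nK^2$ and $T\ge n(1+m)^2$, respectively. By \eqref{eq:mK}, $1+m\le1+K\le2n/(1-\beta)$.
\end{proof}

\section{Convergence Results: Strongly-Convex Scenario}\label{sec:sc}

Only the choice of $\gamma$ in \eqref{eq:erg} changes.

\begin{theorem}[\textsc{Strongly convex rate}]\label{thm:sc}
Let Assumptions \ref{ass:W}--\ref{ass:noise} hold with $\mu>0$, let $0<\eta\le\gmax$, and take
\begin{equation}\label{eq:gamma-sc}
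\gamma=\min\Big\{\eta,\frac{2\ell}{\mu T}\Big\},\qquad\ell=\ln\frac{2n\mu R^2T^2}{\sigma^2(1-\beta)},
\end{equation}
where $T\ge1$ is such that this learning rate is positive. Then
\begin{equation}\label{eq:thm-sc}
\frac1{H_T}\sum_{k=0}^Th_k\,\EE\Delta_k\le
\left(\frac\ell\mu+\frac1{8\ell}+\frac{b^2}{16L\mu R^2T}\right)\frac{\sigma^2}{nT}
+\frac{6\ell^2LK\sigma^2}{\mu^2nT^2}
+\left(\frac{R^2}{2\eta}+\frac{b^2}{8L}\right)e^{-\eta\mu T/2}.
\end{equation}
If $\sigma=0$, then $\gamma=\eta$ and only the last term is present. In particular, \eqref{eq:SC} holds
\begin{itemize}
\item[(a)] for $\eta=\gmax$, with $c=\mu/(24L)$ and no condition on $\bl_n$;
\item[(b)] for the learning rate of \cite{yah}, under the hypothesis made there that $\bl_n$ is bounded away from zero.
\end{itemize}
(See Appendix \ref{app:sc} for the proof.)
\end{theorem}

The factors hidden by $\tilde O(\cdot)$ are $\ell$, $\ell^2$ and $1/\ell$, the same ones as in \cite{yah}. The last is at most $1$ as soon as $T\ge2\sigma/(R\sqrt{n\mu})$.

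\begin{corollary}[\textsc{Transient stage}]\label{cor:sc}
In case (a) of Theorem \ref{thm:sc}, the transient stage is $\tilde O(1+K)$, and hence $\tilde O(n/(1-\beta))$.
\end{corollary}

\begin{proof}
The second term of \eqref{eq:thm-sc} is $\tilde O(1/(nT))$ once $T\ge K$. Since $1/\gmax\le6L(1+m)$, the third is $O(1/(nT))$ once $T\ge C(1+m)\ln(n(1+m))$ for a large enough constant $C$. Now use $1+m\le1+K\le2n/(1-\beta)$.
\end{proof}

\begin{remark}[\textsc{Cycle}]
Take a cycle on $n\ge3$ nodes with all nonzero weights equal to $1/3$. The eigenvalues of $\bar W$ are $1-\frac23\sin^2(\pi j/n)$ for $0\le j<n$, and $1-\beta$ is of order $n^{-2}$. The classical formula $\sum_{j=1}^{n-1}\sin^{-2}(\pi j/n)=(n^2-1)/3$ gives $K=(n-1)^2/2$. Corollaries \ref{cor:gc} and \ref{cor:sc} therefore give transient stages $O(n^5)$ and $\tilde O(n^2)$, whereas \eqref{eq:GC} and \eqref{eq:SC} give $O(n^7)$ and $\tilde O(n^3)$.
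\end{remark}

\section{Conclusion and Discussion}

Measured by the energy \eqref{eq:Phi}, D$^2$/Exact-Diffusion obeys the one-step inequality of centralized SGD with noise variance $(1+3\gamma LK)\sigma^2/n$. Both main rates of \cite{yah} follow from this fact.

Lemmas \ref{lem:id}--\ref{lem:erg} use only that $\bar W$ is symmetric, fixes $\one$, and has its other eigenvalues in $[0,1)$. They therefore apply to any multi-round gossip matrix with these properties. We have not revisited the supplementary results of \cite{yah}, namely the accelerated gossip construction and the lower bound for D-SGD. Lemma \ref{lem:descent} relies on the convexity of each $f_i$, and Lemma \ref{lem:id} on a fixed symmetric matrix. Non-convex costs and time-varying networks would need further ideas.

\appendix

\section{Preliminaries}

Let $D_i(y,x)=f_i(y)-f_i(x)-\nabla f_i(x)^T(y-x)$. A convex function $f_i$ with $L$-Lipschitz gradient satisfies
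\[
\frac1{2L}|\nabla f_i(y)-\nabla f_i(x)|^2\le D_i(y,x)\le\frac L2|y-x|^2
\]
for all $x,y\in\RR^d$ \cite[Theorem 2.1.5]{nesterov}. Strong convexity means $D_i(y,x)\ge\frac\mu2|y-x|^2$. Averaging the two lower bounds gives
\begin{equation}\label{eq:breg}
\frac1{4L}|\nabla f_i(y)-\nabla f_i(x)|^2+\frac\mu4|y-x|^2\le D_i(y,x)\le\frac L2|y-x|^2.
\end{equation}
Optimality of $x^\star$ gives $J\nabla f(\vx^\star)=0$. By induction, all iterates have finite second moments, so the expectations below are finite.

\section{The Fundamental Identity}\label{app:id}

\begin{proof}[Proof of Lemma \ref{lem:id}]
By \eqref{eq:rec},
\[
\vv^+-\vv=(I-\bar W)(\vz-\vv).
\]
Multiplying by $J$ shows that $J\vv^{(k)}=J\vv^{(0)}=\gamma J\nabla f(\vx^\star)=0$ for all $k$. Hence $J\vz=J\ve^+$. Multiplying by $M$ and using \eqref{eq:M} shows that $M\vv^+-M\vv=(\bar W-J)(\vz-\vv)=\hat\ve^+$. Therefore
\begin{align*}
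\|\vz\|_M^2&=\|\ve^++\vv^+\|_M^2=\|\ve^+\|_M^2+2\langle\ve^+,M\vv^+\rangle+\|\vv^+\|_M^2,\\
\|M\vv\|^2&=\|M\vv^+-\hat\ve^+\|^2=\|M\vv^+\|^2-2\langle\hat\ve^+,M\vv^+\rangle+\|\hat\ve^+\|^2.
\end{align*}
Add the two lines. The inner products cancel because $JM=0$.
\end{proof}

\section{Convergence Analysis for Generally-Convex Scenario}

\subsection{Proof of Lemma \ref{lem:descent}}\label{app:descent}

\begin{proof}
Write $\vz=\ve-\gamma\vu-\gamma\vs$, where $\vu=\nabla f(\vx)-\nabla f(\vx^\star)$. Since $3\gamma Lm\le\frac12$ and $MJ=0$, we have $0\preceq P\preceq I$ and $\|(P-J)\ve\|\le\frac12\|\hat\ve\|$. By Assumption \ref{ass:noise},
\[
\gamma^2\,\EE_k\|\vs\|_P^2=\frac{\gamma^2}n\sum_iP_{ii}\,\EE_k|s_i|^2\le\frac{\gamma^2\sigma^2}n\tr P=N.
\]
Expanding the square therefore gives
\begin{align}
\EE_k\|\vz\|_P^2&\le\|\ve\|_P^2-2\gamma\langle\vu,J\ve\rangle+\gamma\|\vu\|\|\hat\ve\|+\gamma^2\|\vu\|^2+N\nonumber\\
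&\le\|\ve\|_P^2-2\gamma\langle\vu,J\ve\rangle+\gamma L\|\hat\ve\|^2+\frac\gamma{2L}\|\vu\|^2+N,\label{eq:expand}
\end{align}
where the second line uses $\|\vu\|\|\hat\ve\|\le L\|\hat\ve\|^2+\frac1{4L}\|\vu\|^2$ and $\gamma\le\frac1{4L}$. Next, by the definition of $D_i$,
\[
\nabla f_i(x_i)^T(\bar x-x^\star)=f_i(\bar x)-f_i(x^\star)+D_i(x^\star,x_i)-D_i(\bar x,x_i).
\]
The average of the left side over $i$ is $\langle\vu,J\ve\rangle$, because $J\nabla f(\vx^\star)=0$. So \eqref{eq:breg} yields
\[
\langle\vu,J\ve\rangle\ge\Delta_k+\frac1{4L}\|\vu\|^2+\frac\mu4\|\ve\|^2-\frac L2\|\hat\ve\|^2.
\]
Insert this in \eqref{eq:expand}. The terms in $\|\vu\|^2$ cancel, and $\|\ve\|^2\ge\|\ve\|_P^2$ gives \eqref{eq:descent}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:erg}}\label{app:erg}

\begin{proof}
By \eqref{eq:Phiplus} and \eqref{eq:descent},
\[
\EE_k\Phi_{k+1}\le\rho\|\ve\|_P^2+3\gamma L\Big(\|M\vv\|^2+\tfrac23\|\hat\ve\|^2\Big)-2\gamma\Delta_k+N.
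\]
Recall that $\mu\le L$, $\gamma L\le\frac14$ and $\gamma Lm\le\frac16$. Thus $\rho\ge\frac78>\frac23$. Since $M^2\preceq mM$, we also have
\[
(1-\rho)\|M\vv\|^2\le\tfrac12\gamma Lm\|\vv\|_M^2\le\rho\|\vv\|_M^2.
\]
Comparing with \eqref{eq:Phi} proves \eqref{eq:onestep}.

Take expectations in \eqref{eq:onestep}, multiply by $h_k=\rho^{-k}$, and sum over $0\le k\le T$. The sum telescopes, and $\Phi_{T+1}\ge0$, so
\[
2\gamma\sum_{k=0}^Th_k\,\EE\Delta_k\le\Phi_0+H_TN.
\]
Finally, $\hat\ve^{(0)}=0$ and $\|\vv^{(0)}\|=\gamma b$. Together with $\gamma L(1+m)\le\frac12$, this gives
\[
\Phi_0\le R^2+3\gamma^3Lm(1+m)b^2\le R^2+\frac{\gamma b^2}{4L}.
\]
Dividing by $2\gamma H_T$ proves \eqref{eq:erg}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gc}}\label{app:gc}

\begin{proof}
Apply \eqref{eq:erg} with $\mu=0$, so that $h_k=1$ and $H_T=T+1$. In the first term, bound $1/\gamma$ by the sum of the reciprocals of the three entries of \eqref{eq:gamma-gc}. In the second and third terms, bound $\gamma$ by the second and third entries respectively, and use $K/n\le\nu$. This gives \eqref{eq:thm-gc}, which implies \eqref{eq:GC} whenever $1/\eta$ and $\nu$ are $O(1/(1-\beta))$.

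(a) By \eqref{eq:mK}, $\gmax\ge(1-\beta)/(12L)$ and $K/n\le2/(1-\beta)$.

(b) Let $\beta_1=\bl_2^{1/2}$ and $\theta=(1-\beta_1)\bl_n^{1/2}/\bl_2$. The learning rate of \cite[Sec.~4]{yah} is \eqref{eq:gamma-gc} with $R=|x^{(0)}-x^\star|$ and
\[
\nu=\frac{12\bl_2^2}{(1-\beta_1)\bl_n},\qquad
\eta=\min\left\{\frac1{4L},\ \frac\theta{10L},\ \Big(\frac{4(1-\beta)R^2}{3\nu Lb^2}\Big)^{1/3}\right\}.
\]
From $(1-\beta)/4\le1-\beta_1\le1-\bl_2$ and $\bl_n\le\bl_2\le1$ we get
\begin{equation}\label{eq:theta}
\frac{(1-\beta)\bl_n^{1/2}}4\le\theta\le\frac1m,\qquad m\le\nu\le\frac{48}{(1-\beta)\bl_n}.
\end{equation}
Hence $\eta\le\gmax$ and $\nu\ge K/n$, as required. If $\bl_n$ is bounded away from zero, then \eqref{eq:theta} also gives $\nu=O(1/(1-\beta))$ and $\eta\gtrsim1-\beta$.
\end{proof}

\section{Convergence Analysis for Strongly-Convex Scenario}\label{app:sc}

\begin{proof}[Proof of Theorem \ref{thm:sc}]
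Since $\gamma\le2\ell/(\mu T)$, the last two terms of \eqref{eq:erg} are at most $\ell\sigma^2/(\mu nT)$ and $6\ell^2LK\sigma^2/(\mu^2nT^2)$. They vanish if $\sigma=0$. For the first term, use $H_T\ge\rho^{-T}\ge e^{\gamma\mu T/2}$. If $\gamma=\eta$, this gives the last term of \eqref{eq:thm-sc}. Otherwise $\gamma=2\ell/(\mu T)$, and the first term is at most
\[
\left(\frac{\mu R^2T}{4\ell}+\frac{b^2}{8L}\right)e^{-\ell}\le\left(\frac1{8\ell}+\frac{b^2}{16L\mu R^2T}\right)\frac{\sigma^2}{nT}.
\]
This proves \eqref{eq:thm-sc}. Since $K/n\le2/(1-\beta)$, the rate \eqref{eq:SC} follows whenever $\eta L$ is at least a constant multiple of $1-\beta$.

(a) We have $\gmax\ge(1-\beta)/(12L)$, which gives $c=\mu/(24L)$.

(b) The learning rate of \cite[Sec.~5.1]{yah} is \eqref{eq:gamma-sc} with $R=|x^{(0)}-x^\star|$ and $\eta=\min\{\frac1{4L},\frac\theta{26L}\}$. By \eqref{eq:theta}, $(1-\beta)\bl_n^{1/2}/(104L)\le\eta\le\gmax$.
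\end{proof}

\end{document}
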